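\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\B{\operatorname{B}}
\def\len{\operatorname{len}}
\def\err{\operatorname{err}}
\def\Var{\operatorname{Var}}
\def\PD{\operatorname{PD}}
\def\TV{d_{\mathrm{TV}}}
\def\V#1{{\mathbf #1}}
\def\one{\mathbf 1}

\title{The Stirling law for the number of pivots needed by\\ Gaussian elimination on random diagonal butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) on a Haar orthogonal matrix of order $N$ makes $N-\Upsilon_N$ row exchanges, where $\Upsilon_N$ is distributed as the number of cycles of a uniform permutation. Experiments of Peca-Medlin suggest that this Stirling law persists for certain fast random transformations whose rows are not exchangeable. We prove this for the nonsimple diagonal butterfly matrices with independent uniform angles. Their pivot count is within $O(\log\log N/\sqrt{\log N})$ of $N-\Upsilon_N$ in total variation, and the long cycles of their GEPP permutation converge to the Poisson--Dirichlet law, although the permutation itself is asymptotically singular to the uniform one. The proof uses a general theorem giving the same two laws for the random circuit partition of a 2-in, 2-out digraph that mixes in logarithmic time, is locally sparse and has few short circuits.
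\end{abstract}

\section{Introduction and background}

The standard direct method for a dense linear system $A\V x=\V b$ of order $N$ is Gaussian elimination with partial pivoting (GEPP), which computes a factorization $PA=LU$. Each step brings the largest entry of the active column to the diagonal, and this takes a row exchange unless that entry is already there. We write $\Pi(A)$ for the number of these pivot movements. Row exchanges cost communication, which led Parker \cite{Pa95} to randomize linear systems with butterfly matrices. These are orthogonal matrices that can be applied to a vector in $O(N\log N)$ operations. Their effect on numerical stability is studied in \cite{PT}.

Peca-Medlin \cite{PM} asked how many pivot movements such random transformations produce. He showed that $\Pi(A)$ is $N$ minus the number of cycles of $P$. For matrices with independent and identically distributed (iid) continuous entries, and for Haar orthogonal matrices, $P$ is uniform. Hence $\Pi(A)\sim N-\Upsilon_N$, where $\Upsilon_N$ has the Stirling-1 distribution
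\[
\P(\Upsilon_N=k)=|s(N,k)|/N!,\qquad k=1,\dots,N.
\]
His experiments led him to propose this law as a universal limit for sufficiently random transformations. Among the fast transformations that he tested on their own, the close match was the nonsimple diagonal butterfly ensemble $\B(N,\Sigma_D)$. At $N=256$ its pivot count had sample mean $249.901$ and standard deviation $2.112$, against the Stirling values $249.876$ and $2.117$.

The rigorous results on butterfly pivot counts concern the scalar ensembles, where the Stirling law fails. Simple scalar butterflies need $N/2$ movements with probability $1-1/N$ \cite{PM}. For nonsimple scalar butterflies, $P$ is uniform on a Sylow $2$-subgroup of $S_N$ and has on the order of $N^{\log_2(3/2)}$ cycles \cite{PZ,GPZ,Cyc}. These analyses rest on an explicit description of the law of $P$. Diagonal butterfly permutations are discussed in \cite{PZ,GPZ}, but we know of no limit theorem for their cycles.

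We prove the Stirling law for $\B(N,\Sigma_D)$. There are two obstacles. First, $P$ takes at most $N^{N/2}$ of the $N!$ possible values, so the law cannot come from approximate uniformity of $P$. Second, the comparisons that determine $P$ are dependent, because each elimination rescales the rows that enter later comparisons.

We handle the first obstacle with a theorem on random circuit partitions of Eulerian digraphs. The closest earlier result is that of Arratia, Canfield and Hales \cite{ACH}, who proved the Poisson--Dirichlet law for the de Bruijn graph and left the number of cycles open. From them we take the use of single switches and of the permutation induced on randomly marked edges. The underlying split--merge mechanism is familiar from random transpositions \cite{Sch}. For the second obstacle we write GEPP as a tournament on a binary tree and show that the tournament forgets its early rounds.

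\subsection{Outline of paper}

Section~\ref{sec:results} states the results. Section~\ref{sec:circuits} proves the theorem on circuit partitions and involves no matrices. Section~\ref{sec:perms} analyzes the tournament. Section~\ref{sec:digraph} checks the hypotheses of the circuit theorem for the digraph produced by GEPP, which completes the proof. Appendix~\ref{app} collects notation and the published tools that we use.

\section{Distribution of GEPP pivot movements for diagonal butterfly matrices}
\label{sec:results}

Let $N=2^n$. A matrix $B\sim\B(N,\Sigma_D)$ is $1$ when $N=1$, and otherwise
\begin{equation}\label{eq:butterfly}
B=\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},\qquad C=\operatorname{diag}(\cos\theta_i),\quad S=\operatorname{diag}(\sin\theta_i).
\end{equation}
Here $A_1,A_2\sim\B(N/2,\Sigma_D)$, the $N/2$ angles $\theta_i$ are uniform on $[0,2\pi)$, and all of these are independent. GEPP is run in exact arithmetic.

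\begin{theorem}\label{thm:main}
Let $B\sim\B(N,\Sigma_D)$ have GEPP factorization $PB=LU$, and let $N=2^n\to\infty$.

\textnormal{(I)} The number of pivot movements satisfies
\[
\TV\big(\Pi(B),\,N-\Upsilon_N\big)=O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).
\]

\textnormal{(II)} The cycle lengths of $P$, ranked and divided by $N$, converge in distribution to the Poisson--Dirichlet law $\PD(1)$.
\end{theorem}

Right multiplication by a nonsingular upper triangular matrix changes no pivot choice. The central limit theorem for $\Upsilon_N$ therefore gives the following.

\begin{corollary}
If $A$ is nonsingular and upper triangular, then Theorem~\ref{thm:main} holds for $BA$, and $(\Pi(BA)-N+\log N)/\sqrt{\log N}$ converges in distribution to a standard Gaussian.
\end{corollary}

Theorem~\ref{thm:main} will be deduced from a statement about a fixed graph. Let $\Gamma$ be a digraph with $N$ edges in which every vertex has in-degree and out-degree two. Loops and multiple edges are allowed. A \emph{step} is a pair of edges $x\to x'$ such that the head of $x$ is the tail of $x'$, and this vertex is the \emph{junction} of the step. A \emph{walk} with $k$ steps is a sequence $x_0\to\dots\to x_k$. It is a \emph{trail} if its edges are distinct.

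Independently at each vertex, choose uniformly one of the two bijections from its incoming edges to its outgoing edges. This defines the \emph{random circuit permutation} $\sigma$ of the edges. Let $W$ be its number of cycles.

\begin{theorem}\label{thm:circuit}
Fix $0<c\le\frac13$ and $K\ge1$. Suppose that the following hold for some positive integer $T\le K\log N$.
\begin{itemize}
\item[\textnormal{(H1)}] For all edges $x,y$, at most $(1+N^{-c})2^T/N$ trails with $T$ steps lead from $x$ to $y$.
\item[\textnormal{(H2)}] The union of any two trails, each with at most $3T$ steps, has at most $\sqrt{\log N}$ vertices of in-degree two.
\item[\textnormal{(H3)}] The expected number $\kappa$ of cycles of $\sigma$ of length at most $7T$ satisfies $\kappa\le N^{1-c}$.
\end{itemize}

\textnormal{(I)} Then $\TV(W,\Upsilon_N)=O\big((\kappa+\log\log N)/\sqrt{\log N}\big)$, with a constant depending only on $c,K$.

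\textnormal{(II)} Along any sequence of such digraphs with $N\to\infty$, the cycle lengths of $\sigma$, ranked and divided by $N$, converge in distribution to $\PD(1)$.
\end{theorem}

\begin{remark}
Part (I) gives the Stirling law when $\kappa=o(\sqrt{\log N})$. Part (II) needs only (H3).
\end{remark}

\section{Random circuit permutations}
\label{sec:circuits}

In this section $N$ is large, and constants and $o(1)$ terms depend only on $c$ and $K$. Put
\[
\ell=\lceil N^{1-c/4}\rceil,\qquad m=\lceil N^{2/3}\rceil .
\]
Let $\tau x$ be the other edge with the same tail as $x$, and let $\len(x)$ be the length of the cycle of $\sigma$ through $x$. Put $d(x,y)=\min\{k\ge1:\sigma^kx=y\}$, which may be infinite, and $d(x)=d(x,\tau x)$.

A \emph{random walk}, forward or backward, chooses each new edge uniformly from the two available. It preserves the uniform law on edges. Let $\beta$ be the probability that a random walk with $3T$ steps from a uniform edge visits some vertex twice. Such a walk runs through a simple directed cycle of some length $k\le3T+1$. For a given cycle and starting time this has probability $2k2^{-k}/N$, while the cycle is a cycle of $\sigma$ with probability $2^{-k}$. Hence
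\begin{equation}\label{eq:beta}
\beta=O(T^2\kappa/N)\le N^{-c+o(1)}.
\end{equation}

We will reveal $\sigma$ one step at a time. Consider a set of steps with distinct first edges and distinct second edges. The probability that $\sigma$ follows all of them is $2^{-j}$, where $j$ is the number of distinct junctions. So $\sigma$ behaves like a random walk except at junctions that it has already used.

Let $b=(m_0+1)\lceil\sqrt{\log N}\rceil$, where the constant $m_0$ is chosen in Lemma~\ref{lem:thin}. Call a trail $\eta$ \emph{thin} if, for every trail $\gamma$ with at most $T$ steps, at most $b$ edges of $\eta\setminus\gamma$ share their head with an edge of $\gamma$. Put $D=2^{10b}=N^{o(1)}$. Suppose the revealed steps form at most three thin trails. By thinness and (H2), a trail with at most $3T$ new steps reuses a junction at most $10b$ times. Using (H1) for the second bound, we get the conditional estimates
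\begin{equation}\label{eq:crude}
\begin{aligned}
&\P(\sigma\text{ follows a given trail of $k\le3T$ new steps})\le D2^{-k},\\
&\P(\sigma\text{ leads from $x$ to $y$ along a trail of $T$ new steps})\le 2D/N .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\Omega$ be the event that every trail with at most $2\ell$ steps followed by $\sigma$ is thin. If $m_0$ is large enough, then $\P(\Omega^c)\le N^{-10}$.
\end{lemma}

\begin{proof}
If $\Omega$ fails, take a shortest trail $x,\sigma x,\dots,\sigma^kx$ that is not thin, and let $\gamma$ witness this. Let $Y$ be the set of edges outside $\gamma$ that share a head with an edge of $\gamma$, so $|Y|\le T+1$. The trail meets $Y$ more than $b$ times. By (H2), it does so at most $\sqrt{\log N}$ times in any $T$ consecutive positions. Hence there are times $T\le i_1<\dots<i_{m_0}\le k$, spaced at least $T$ apart, with $\sigma^{i_s}x\in Y$.

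The trail up to time $i_s-T$ is thin by minimality. For fixed $x$ and $\gamma$, \eqref{eq:crude} therefore bounds the probability by
\[
\big(2\ell\,(T+1)\,2D/N\big)^{m_0}=N^{-cm_0/4+o(1)} .
\]
There are at most $N^22^{T+1}\le 2N^{K+2}$ choices of $(x,\gamma)$.
\end{proof}

For a fixed edge $z$, the map $\sigma\mapsto(z\ \tau z)\sigma$ reverses the choice at one vertex, so it preserves the law of $\sigma$. If $z$ and $\tau z$ lie in different cycles, the map merges these cycles, and the new $d(z)$ is the old $\len(z)$. Thus for every $k$ and every function $f$,
\begin{equation}\label{eq:switch}
\E\big[f(W);\ d(z)=\infty,\ \len(z)=k\big]=\E\big[f(W+1);\ d(z)=k\big].
\end{equation}
In particular $\P(d(z)=k)\le\P(\len(z)=k)$. For $T<k\le2\ell$, the right side is at most $2D/N+N^{-10}$ by \eqref{eq:crude}. Together with (H3), this shows that a uniform edge $z$ satisfies
\begin{equation}\label{eq:short}
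\P\big(\len(z)\le k\text{ or }d(z)\le k\big)\le N^{o(1)}(N^{-c}+k/N),\qquad k\le2\ell .
\end{equation}

The next lemma removes the factor $D$ from \eqref{eq:crude}.

\begin{lemma}\label{lem:bridge}
Let $7T\le k\le r\le2\ell$. Let $\eta$ be empty or a thin trail with at most $r$ steps, and let $u\ne w$ be edges. Let $\mathcal B$ be the event that $\sigma$ leads from $u$ to $w$ along a trail with $k$ steps whose interior edges are not in $\eta$. Then
\[
\P(\mathcal B\cap\Omega\mid\sigma\text{ follows }\eta)\le\frac{1+\Delta_r}{N},\qquad \Delta_r=N^{o(1)}(N^{-c}+r/N).
\]
Moreover, $\big|\E\,\#\{z:d(z)=k\}-1\big|\le\Delta_r$.
\end{lemma}

\begin{proof}
Reveal the orbit of $u$ forward to $x=\sigma^{k-5T}u$, and the orbit of $w$ backward to $y=\sigma^{-2T}w$. Let $\mathcal S$ be the event that these two pieces are edge-disjoint thin trails containing no edge of $\eta$ other than $u,w$. Then $\mathcal B\cap\Omega\subset\mathcal S$. On $\mathcal S$, let $p$ be the conditional probability of $\mathcal B$. We compare $p$ with
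\[
\Theta(x,y)=2^{-3T}\,\#\{\text{trails with $3T$ steps from $x$ to $y$}\}\le(1+N^{-c})/N .
\]

Mark the endpoints of all revealed edges other than $x$ and $y$. Call a trail counted by $\Theta$ \emph{clean} if its junctions are distinct and unmarked. A clean trail completes $\mathcal B$ and is followed with probability exactly $2^{-3T}$. Any other trail contributes at most $D2^{-3T}$ to $p$.

A trail that is not clean has one or two junctions that witness this. One of its three thirds contains no witness, and we sum over that third using (H1). This gives
\[
|p-\Theta(x,y)|\le 6D\zeta/N .
\]
Here $\zeta$ is the conditional probability of a repeated or marked junction in a pair of independent random walks with $2T$ steps, one forward from $x$ and one backward from $y$.

To bound $\E[\zeta;\mathcal S]$, consider the junctions of the forward random walk. First reveal the backward piece, the backward random walk, and the forward piece as far as $x'=\sigma^{-T}x$. These meet $O(r)$ vertices. By \eqref{eq:crude}, each value of $x$ then occurs on $\mathcal S$ with probability at most $2D/N$. So the forward random walk meets these vertices with probability $O(DTr/N)$. The only other possibility is that the walk from $x'$, made of $T$ steps of $\sigma$ and $2T$ random steps, visits a vertex twice. Since $k-6T\ge T$, both bounds in \eqref{eq:crude} apply, and this has probability at most $2D^2\beta$. The backward random walk is handled in the same way, revealing the two pieces in the opposite order. Hence
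\[
\E\big[|p-\Theta(x,y)|;\mathcal S\big]\le N^{-1+o(1)}(\beta+r/N),
\]
and the first claim follows from \eqref{eq:beta}.

For the second claim take $\eta$ empty, $u=z$ and $w=\tau z$, so that $\mathcal B=\{d(z)=k\}$. Only the lower bound remains. Since $\sum_{x,y}\Theta(x,y)\ge(1-\beta)N$, we have $\sum_{x,y}|\Theta(x,y)-1/N|\le(2N^{-c}+\beta)N$. Each value of $(x,y)$ occurs on $\mathcal S$ with probability at most $(2D/N)^2$. Therefore $\P(\mathcal B)\ge(\P(\mathcal S)-\Delta_r)/N$. On $\Omega$, the event $\mathcal S$ can fail only if one of $\len(z)$, $\len(\tau z)$, $d(z)$ is at most $k$. Sum over $z$ and apply \eqref{eq:short}.
\end{proof}

Up to short displacements along their cycles, the two edges leaving a typical vertex look like independent uniform edges.

\begin{lemma}\label{lem:strands}
Let $z$ be a uniform edge and let $i,j$ be uniform on $\{0,\dots,m-1\}$, all independent of each other and of $\sigma$. Let $\err(\sigma)$ be the total variation distance between the law of $(\sigma^{-i}z,\sigma^{-j}\tau z)$ given $\sigma$ and the uniform law on pairs of edges. Then $\E\err(\sigma)\le N^{-c/2+o(1)}$.
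\end{lemma}

\begin{proof}
The conditional law is $\mu(x,y)=Z(x,y)/(Nm^2)$, where $Z(x,y)$ counts the pairs $(i,j)$ with $\sigma^jy=\tau\sigma^ix$. Let $Z'$ and $\mu'$ agree with $Z$ and $\mu$ when $\Omega$ holds and the $2m$ edges $\sigma^ix,\sigma^jy$ are distinct, and let them be zero otherwise. By \eqref{eq:short}, the expected mass lost is at most $N^{-c+o(1)}$.

Record two pairs counted by $Z'(x,y)$ through the edge $z=\sigma^ix$ of the first pair and their difference $(s,t)$. This gives
\[
\sum_{x,y}Z'(x,y)^2\le\sum_z\sum_{|s|,|t|<m}(m-|s|)(m-|t|)\one_{E(z,s,t)} .
\]
The event $E(z,s,t)$ requires that $\Omega$ holds, that $\sigma^sz=\tau\sigma^t\tau z$, and that the orbit segments between $z,\sigma^sz$ and between $\tau z,\sigma^t\tau z$ are edge-disjoint trails. If $|s|\ge7T$, condition on the second segment and apply Lemma~\ref{lem:bridge} to get $\P(E(z,s,t))\le(1+\Delta_m)/N$. If $|s|<7T$, note that for each $z$ and $s$ the event holds for at most two values of $t$. Hence
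\[
N^2\,\E\sum_{x,y}\mu'(x,y)^2\le1+\Delta_m+28TN/m^2\le 1+N^{-c+o(1)} .
\]
The lemma follows from $\big(\sum|\mu'-N^{-2}|\big)^2\le N^2\sum\mu'^2-2\sum\mu'+1$.
\end{proof}

\subsection{Proof of (I) of Theorem~\ref{thm:circuit}}

With the convention $1/\infty=0$, put
\[
\Lambda=\sum_z\frac1{d(z)},\qquad R=\sum_z\frac{\one\{d(z)<\infty\}}{\len(z)} .
\]
Divide \eqref{eq:switch} by $k$ and sum over $k$ and $z$. Since $\sum_z1/\len(z)=W$, we obtain the exact identity
\[
\E[(W-R)f(W)]=\E[\Lambda f(W+1)] .
\]
Let $H_N=\sum_{k\le N}1/k$. By the Stein--Chen bound (A1),
\[
\TV\big(W,\operatorname{Poisson}(H_N)\big)\le H_N^{-1/2}\big(\E|\Lambda-H_N|+\E R\big).
\]
In view of (A2), it is enough to show that $\E|\Lambda-H_N|$ and $\E R$ are $O(\kappa+\log\log N)$. Write $1/k=\phi(k)+\psi(k)$, where $\phi(k)=1/\max(k,\ell)$. Both functions vanish at $\infty$.

\medskip\noindent\emph{Long arcs.}
If $d(z)$ and $d(\tau z)$ exceed $m$, then $d(\sigma^{-i}z,\sigma^{-j}\tau z)=d(z)+i-j$ for $0\le i,j<m$. Lemma~\ref{lem:strands} and \eqref{eq:short} therefore give
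\[
\E\Big|\sum_z\phi(d(z))-\frac1N\sum_{x,y}\phi(d(x,y))\Big|\le\frac{Nm}{\ell^2}+\frac N\ell N^{-c/2+o(1)}=o(1).
\]
We have $N^{-1}\sum_{x,y}\phi(d(x,y))=\sum_{k\le N}\phi(k)(1-\nu_k)$, where $\nu_k$ is the fraction of edges in cycles shorter than $k$. For a uniform edge $z$, \eqref{eq:switch} and Lemma~\ref{lem:strands} give
\[
\E\nu_k\le2\P(d(z)<k)\le2(k+2m)/N+2\E\err(\sigma).
\]
Hence $\sum_k\phi(k)\E\nu_k=O(1)$, and so
\begin{equation}\label{eq:long}
\E\Big|\sum_z\phi(d(z))-\sum_{k\le N}\phi(k)\Big|=O(1).
\end{equation}

\medskip\noindent\emph{Short arcs and arcs in short cycles.}
Let $k_0=7T\lceil\log N\rceil$. Let $\Lambda_0$ be the sum of $1/d(z)$ over the edges with $d(z)<k_0$ or $\len(z)\le2\ell$. By \eqref{eq:switch} and Lemma~\ref{lem:bridge}, the edges with $d(z)<k_0$ contribute at most $\kappa+O(\log\log N)$ in expectation. For the other edges, condition on the arc from $\tau z$ to $z$ and apply Lemma~\ref{lem:bridge} to the arc from $z$ to $\tau z$. Their expected contribution is at most $2H_N\P(d(\tau z)\le2\ell)+o(1)$ for a uniform $z$, which is $o(1)$ by \eqref{eq:short}. Thus
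\begin{equation}\label{eq:L0}
\E\Lambda_0\le\kappa+O(\log\log N).
\end{equation}

The edges with $\len(z)\le2\ell$ contribute at most $\Lambda_0$ to $R$. The function of a pair $(x,y)$ given by $\one\{d(x,y)<\infty,\ \len(x)>2\ell\}/\len(x)$ is unchanged when $x$ and $y$ move along their cycles. So the remaining edges contribute at most $1+N\err(\sigma)/\ell$ to $R$. This proves the bound on $\E R$.

\medskip\noindent\emph{Intermediate arcs.}
Let $\Lambda_1$ be the sum of $\psi(d(z))$ over the edges with $d(z)\ge k_0$ and $\len(z)>2\ell$, and let $\lambda_1=\sum_{k\ge k_0}\psi(k)$. Only arcs with fewer than $\ell$ steps contribute. Lemma~\ref{lem:bridge} and the estimate just made for short cycles give $\E\Lambda_1=\lambda_1+O(N^{-c/5})$.

Expand $\E[\Lambda_1^2;\Omega]$ over pairs $z,z'$. By Lemma~\ref{lem:bridge}, the pairs whose arcs are edge-disjoint contribute at most $\lambda_1^2+o(1)$. If the arcs share an edge, then up to symmetry $z'=\sigma^iz$ with $0\le i\le k$, where $k=d(z)$. Put $k'=d(z')$. The orbit of $z$ is a trail up to time $2\ell$, and
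\[
\sigma^kz=\tau z,\qquad\sigma^{i+k'}z=\tau\sigma^iz .
\]
For each $z$, at most $2T$ edges $z'$ have $|i+k'-k|<T$, because $i+k'$ determines $z'$. These pairs contribute at most $(2T/k_0)\E\Lambda_1=O(1)$. When $|i+k'-k|\ge T$, we apply \eqref{eq:crude} to each of the two equalities. These pairs contribute at most
\[
N\sum_{k,k'<\ell}\frac{k+1}{kk'}\Big(\frac{2D}N\Big)^2=o(1).
\]
Since $\Lambda_1\le N$, the event $\Omega^c$ is negligible, and we conclude that $\E(\Lambda_1-\lambda_1)^2=O(1)$.

Combining this with \eqref{eq:long}, \eqref{eq:L0} and $\sum_{k<k_0}\psi(k)=O(\log\log N)$ gives the bound on $\E|\Lambda-H_N|$. \qed

\subsection{Proof of (II) of Theorem~\ref{thm:circuit}}

Fix $M\ge2$ and mark $M$ independent uniform edges. They are distinct with probability $1-o(1)$. Let $\rho\in S_M$ send each mark to the next mark on its cycle.

By Lemma~\ref{lem:strands}, replacing the first two marks by $(\sigma^{-i}z,\sigma^{-j}\tau z)$ changes the law of $\rho$ by $o(1)$. Now slide these two marks forward to $(z,\tau z)$. By \eqref{eq:short}, with probability $1-o(1)$ the two segments traversed are disjoint and contain no other mark, and then $\rho$ does not change.

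With marks at $z$ and $\tau z$, the measure-preserving map $\sigma\mapsto(z\ \tau z)\sigma$ replaces $\rho$ by $(1\ 2)\rho$. So the original law of $\rho$ is invariant under left multiplication by $(1\ 2)$, up to $o(1)$. The same argument applies to every transposition. Hence $\rho$ converges in distribution to a uniform element of $S_M$, and (A4) gives the result. \qed

\section{Permutations from GEPP on diagonal butterfly matrices}
\label{sec:perms}

Index rows and columns by $0,\dots,N-1$, written in binary as $t=t_1\cdots t_n$ with leading digit $t_1$. Let $\pi(t)$ be the original index of the row chosen as the pivot in column $t$. Then $\pi$ is the inverse of the permutation represented by $P$, so the two have the same cycle lengths.

A \emph{node of level $j$} is a set of $2^j$ indices with prescribed last $n-j$ digits. The nodes form a binary tree. Let $G$ be its automorphism group.

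To each node $v$ of level $j$ and each word $\V b\in\{0,1\}^j$ we attach a row $r_v(\V b)\in v$ and a \emph{score} $y_v(\V b)$. A node of level $0$ carries its only row, with score $0$. Suppose $v$ has children $v',v''$ of level $j$ and $\V b\in\{0,1\}^j$. Take an independent uniform angle $\theta=\theta_{v,\V b}$ and put
\[
y'=y_{v'}(\V b),\quad y''=y_{v''}(\V b),\quad a'=-\log|\cos\theta|,\quad a''=-\log|\sin\theta| .
\]
The child $v'$ \emph{wins} if $y'-a'>y''-a''$, and otherwise $v''$ wins. The winner passes its row for $\V b$ to $r_v(\V b0)$, and the loser passes its row to $r_v(\V b1)$. The new scores are
\begin{equation}\label{eq:scores}
y_v(\V b0)=\max(y'-a',\,y''-a''),\qquad y_v(\V b1)=\min(y'+a'',\,y''+a').
\end{equation}

The block elimination in the next proof is carried out for scalar butterflies in \cite{PZ,GPZ}; see also \cite[Section 3.4]{GPZ} on the diagonal case. We include the argument because we need to follow the row scalings through every level.

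\begin{lemma}\label{lem:tournament}
Almost surely $\pi(t)=r_{\mathrm{root}}(t_1\cdots t_n)$ for every $t$, where the $\theta_{v,\V b}$ are the angles of $B$. Moreover, $g\pi\sim\pi$ for every $g\in G$.
\end{lemma}

\begin{proof}
We use induction on $n$, allowing each row of $B$ to be scaled by a nonzero number whose log-modulus is its initial score. By \eqref{eq:butterfly}, rows $i$ and $i+N/2$ restrict in the first $N/2$ columns to multiples of row $i$ of $A_1$. The multipliers have moduli $e^{y'-a'}$ and $e^{y''-a''}$, which are almost surely different.

Elimination preserves this proportionality. So in the first $N/2$ columns the loser is never chosen, and it vanishes there once the winner has been chosen. The first $N/2$ pivots are therefore those of $A_1$ with scores $y_v(0)$.

Subtracting a multiple of each winner from its loser produces the Schur complement. The $2\times2$ matrix of multipliers for a pair has determinant of modulus $e^{y'+y''}$. So the Schur complement is $A_2$ with scores $y'+y''-y_v(0)=y_v(1)$. Apply the induction hypothesis to $A_1$ and $A_2$.

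For the invariance, exchange the two subtrees below a node $v$ and replace every $\theta_{v,\V b}$ by its complementary angle. This preserves the law of the angles and composes $\pi$ on the left with the exchange. Such exchanges generate $G$.
\end{proof}

In particular, $\pi$ is determined by $nN/2$ comparisons, so it takes at most $N^{N/2}$ values.

We next show that the scores have bounded fluctuations, whatever the order of maxima and minima. For maxima alone this is a tightness statement of the kind known for branching random walks (cf.\ \cite{BZ}). Put $a=\frac12\log2$ and $\lambda=\frac1{64}$.

\begin{lemma}\label{lem:steep}
For every node $v$ of positive level and every word $\V b$, the distribution function $F$ of $y_v(\V b)$ is absolutely continuous and satisfies $F'\ge\lambda F(1-F)$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\alpha\le a\le\alpha'$ be the smaller and the larger of $a',a''$. We may write $\alpha=-\log\cos\theta$ and $\alpha'=-\log\sin\theta$ with $\theta$ uniform on $(0,\pi/4)$. The density of $\alpha$ on $[0,a]$ is $\frac4\pi\cot\theta\ge1$. The density of $\alpha'$ at $s$ is $\frac4\pi\tan\theta\ge\frac4\pi\theta=\P(\alpha'>s)$.

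At level one the scores are $\mp\alpha$, so the claim holds. The reflection $y\mapsto-y$ preserves the claim and interchanges the laws of the two rules in \eqref{eq:scores}. It is therefore enough to pass the claim from $F$ to $\widetilde F(x)=\E[F(x+\alpha)F(x+\alpha')]$.

Let $f=F'-\lambda F(1-F)\ge0$. Fix $x$ and put
\[
u=F(x+\alpha)\le z=F(x+a)\le w=F(x+\alpha'),\qquad h=z(1-z),
\]
\[
\mathcal M=\E[uw(1-u)(1-w)],\qquad\mathcal E=\E[wf(x+\alpha)+uf(x+\alpha')].
\]
Since $2-u-w=(1-uw)+(1-u)(1-w)$, for almost every $x$ we have
\begin{equation}\label{eq:derivative}
\widetilde F'-\lambda\widetilde F(1-\widetilde F)=\lambda\mathcal M+\mathcal E-\lambda\Var(uw).
\end{equation}

Now $uw-z^2=u(w-z)-z(z-u)$ is a difference of nonnegative terms. Hence $\Var(uw)\le V_1+V_2$, where $V_1=\E[u^2(w-z)^2]$ and $V_2=z^2\E(z-u)^2$. Write $(w-z)^2$ and $(z-u)^2$ as integrals of $2|F-z|F'$, and exchange the order of integration. The two density bounds, together with the fact that $u$ is a nonincreasing function of $\alpha'$, give
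\[
V_1\le2\E[u^2(w-z)F'(x+\alpha')],\qquad V_2\le2z^2\E[(z-u)F'(x+\alpha)].
\]
Substitute $F'=f+\lambda F(1-F)$ and use $F(1-F)\le h+|F-z|$. This gives $V_i\le3\lambda V_i+\lambda h^2+2\mathcal E$ for $i=1,2$, and so
\begin{equation}\label{eq:variance}
\Var(uw)\le4\lambda h^2+8\mathcal E .
\end{equation}

We claim that $h^2\le16(\mathcal M+\mathcal E)$. As $\theta$ ranges over $[\pi/6,\pi/4]$, each of $\alpha,\alpha'$ ranges over an interval of length less than $1$ on which its density is at least $\frac12$. Consider the values of $u$ and $w$ at $\theta=\pi/6$.
\begin{itemize}
\item If $u<z/2$, then $f(x+\cdot)$ has integral at least $z/4$ over the first interval. So $\mathcal E\ge z^2/8$.
\item If $u\ge z/2$ and $1-w<(1-z)/2$, then $f(x+\cdot)$ has integral at least $(1-z)/4$ over the second interval. So $\mathcal E\ge h/16$.
\item Otherwise $uw(1-u)(1-w)\ge h^2/4$ throughout this range of $\theta$. So $\mathcal M\ge h^2/12$.
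\end{itemize}
This proves the claim. By \eqref{eq:variance}, $\lambda\Var(uw)\le\lambda\mathcal M+9\lambda\mathcal E$, so \eqref{eq:derivative} is nonnegative.
\end{proof}

By (A3), the law of every score satisfies a Poincar\'e inequality with an absolute constant. In particular, the variances of the scores are uniformly bounded.

Let $\mathcal F_p$ be the $\sigma$-field generated by the angles at nodes of level at most $p$. Fix a column $t$. We say that a node $u$ \emph{reaches level $h$} if $r_v(t_1\cdots t_h)\in u$, where $v$ is the ancestor of $u$ of level $h$.

\begin{lemma}\label{lem:reach}
There are absolute constants $\vartheta,c_1>0$ such that the following holds for large $n$, $1\le p\le\vartheta n$ and $n/2\le h\le n$. With probability at least $1-N^{-50}$, every column $t$ and every node $u$ of level $p$ satisfy
\[
\P(u\text{ reaches level }h\mid\mathcal F_p)\le N^{-c_1}.
\]
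\end{lemma}

\begin{proof}
Fix $t$ and $u$. Let $\mu_j$ be the mean score at level $j$ for the word $t_1\cdots t_j$. For $p\le j<h$, let $Y_j$ be the score for this word at the sibling of the level-$j$ ancestor of $u$. The $Y_j$ depend on disjoint subtrees, so they are independent, also given $\mathcal F_p$.

Put $s_j=(-1)^{t_{j+1}}$. The angles at the ancestors of $u$ provide iid pairs $(\alpha_j,\alpha_j')$, distributed as $(a',a'')$ and independent of $\mathcal F_p$ and the $Y_j$. Define $X_p=y_u(t_1\cdots t_p)$ and $X_{j+1}=X_j-s_j\alpha_j$. By \eqref{eq:scores}, with each pair suitably ordered, $u$ reaches level $h$ exactly when it passes all of the tests
\begin{equation}\label{eq:test}
s_j(X_j-Y_j)>\alpha_j-\alpha_j',\qquad p\le j<h .
\end{equation}

Put $Z_j=s_j(X_j-\mu_j)$. Then $|Z_{j+1}|=|Z_j-\xi_j|$, where $\xi_j=\alpha_j+s_j(\mu_{j+1}-\mu_j)$. Since $\min(a',a'')\le a$ and the variances are bounded, \eqref{eq:scores} gives $-a\le s_j(\mu_{j+1}-\mu_j)\le C$. It also shows that scores at level $p$ lie in $[-ap,ap]$, so $|Z_p|\le2ap$. Since $\E\alpha_j=\log2=2a$, we have
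\[
\E\xi_j\ge a,\qquad|\xi_j|\le\alpha_j+C,\qquad\E e^{\alpha_j/2}<\infty .
\]

For small $\gamma>0$, consider $e^{\gamma|Z_j|}$ multiplied by the indicator that all earlier tests were passed. In one step, its conditional expectation is multiplied by at most $1+C\gamma$. Choose an absolute constant $K_0$ with $2\E(\xi_j-K_0)_+\le a/2$. If $Z_j>K_0$, then $|Z_j|$ has drift at most $-a/2$, and the factor is at most $1-\gamma a/4$ for small $\gamma$.

Call $j$ \emph{typical} if $\P(|Y_j-\mu_j|\le K_1\mid\mathcal F_p)\ge\frac12$. If $j$ is typical and $Z_j\le K_0$, then \eqref{eq:test} fails with probability at least $c_0=\frac12\P(\alpha_j-\alpha_j'\ge K_0+K_1)>0$. The factor is then at most $1-c_0+C\gamma$, which is at most $1-\gamma a/4$ when $\gamma$ is small in terms of $K_1$.

If at most $\vartheta n$ levels are atypical, the conditional probability of passing every test is thus at most
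\[
e^{2\gamma ap}(1+C\gamma)^{\vartheta n}(1-\gamma a/4)^{h-p-\vartheta n}\le e^{-\gamma an/10}.
\]
This holds for a small absolute constant $\vartheta$ that does not depend on $K_1$ or $\gamma$. The levels are atypical independently, each with probability at most $C/K_1^2$. Choose $K_1$ so that $2^n(C/K_1^2)^{\vartheta n}\le N^{-52}$, then choose $\gamma$, and take a union bound over $t$ and $u$.
\end{proof}

Let $q=\lfloor\varepsilon n\rfloor$, where the absolute constant $\varepsilon>0$ is fixed in the next proof. We use three scales.
\begin{itemize}
\item A \emph{cell} is a node of level $q$.
\item A \emph{block} is a node of level $n-2q$. There are $4^q$ blocks.
\item The \emph{class} of an index is the word formed by its first $4q$ digits.
\end{itemize}
Write $\mathcal F=\mathcal F_{4q}$.

\begin{proposition}\label{prop:forget}
The following hold for large $n$.
\begin{itemize}
\item[\textnormal{(i)}] Distinct columns of the same class are sent by $\pi$ to different cells.
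\item[\textnormal{(ii)}] For each class, consider the list of blocks containing $\pi(t)$ as $t$ runs over that class. Given $\mathcal F$, these lists are independent.
\item[\textnormal{(iii)}] With probability at least $1-N^{-10}$, all columns $t$ and blocks $v$ satisfy $\P(\pi(t)\in v\mid\mathcal F)\le(1+2^{-q})4^{-q}$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\pi(t)$ lies in the node $u$ of level $4q$, then $\pi(t)=r_u(t_1\cdots t_{4q})$. This gives (i). Different classes use different angles above level $4q$, which gives (ii).

For (iii), fix $t$ and $v$. The conditional probability is a function $\varphi$ of the iid scores $y_u=y_u(t_1\cdots t_{4q})$, where $u$ runs over the nodes of level $4q$. By $G$-invariance, $\E\varphi=4^{-q}$.

The event $\pi(t)\in v$ consists of $2q$ tests of the form \eqref{eq:test}, started from the scores of the blocks. The left side of each test is $2$-Lipschitz in these scores for the maximum norm. The right side has bounded density and is independent of the left side. So the probability of the event is an $O(n)$-Lipschitz function of the scores of the blocks.

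A change in $y_u$ affects only the score of the block containing $u$. That score is continuous and piecewise linear in $y_u$, with slope $1$ where $u$ reaches level $n-2q$ and slope $0$ elsewhere. Hence $|\partial\varphi/\partial y_u|\le Cn\,\omega_u$, where $\omega_u=\P(u\text{ reaches level }n-2q\mid\mathcal F)$. Exactly one $u$ in each block reaches that level, so $\sum_u\omega_u=4^q$ and
\[
|\nabla\varphi|^2\le Cn^24^q\max_u\omega_u .
\]

Fix a power of two $r\ge\max(2,50/c_1)$, and take $\varepsilon=\min(\vartheta/4,1/r,1/10)$. Lemma~\ref{lem:reach} gives $\E|\nabla\varphi|^r\le2(Cn^24^q)^{r/2}N^{-25}$. By Lemma~\ref{lem:steep}, (A3) and Markov's inequality,
\[
\P\big(|\varphi-4^{-q}|>8^{-q}\big)=O\big(n^r16^{qr}N^{-25}\big)\le N^{-20}.
\]
Take a union bound over $t$ and $v$.
\end{proof}

\section{The pivot digraph}
\label{sec:digraph}

Let $\Gamma$ have the nodes of level one as its vertices. For each index $t$, it has an edge labeled $t$ from the vertex containing $t$ to the vertex containing $\pi(t)$. Every vertex has in-degree and out-degree two, and $\tau$ changes the first digit of an index. The group $G$ contains every transposition $(t\ \tau t)$. So by Lemma~\ref{lem:tournament}, \emph{given $\Gamma$, the permutation $\pi$ is the random circuit permutation of $\Gamma$.}

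We now verify (H1)--(H3). As in the trace method for random regular graphs \cite{BS,Fr}, we first exclude small dense configurations and then count pairs of trails. In this section $c$ denotes a positive absolute constant that may decrease from line to line.

For blocks $v,v'$, the fraction of $t\in v$ with $\pi(t)\in v'$ is an average over the $16^q$ classes. Given $\mathcal F$, its terms are independent and lie in $[0,1]$. Proposition~\ref{prop:forget} and Chernoff's bound show that, with probability at least $1-2N^{-10}$,
\begin{equation}\label{eq:balance}
\frac{\#\{t\in v:\pi(t)\in v'\}}{|v|}\le(1+\delta)4^{-q}\quad\text{for all blocks }v,v',\qquad\delta=3\cdot2^{-q/2}.
\end{equation}

Within a set of edges, call an edge \emph{crowded} if its head lies in the same block as the head of another edge of the set. A trail is \emph{closed} if there is a step from its last edge to its first. Put $n_0=\lfloor n^{0.9}\rfloor$.

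\begin{lemma}\label{lem:sparse}
There is an absolute constant $C_0$ such that, with probability at least $1-N^{-c}$,
\begin{itemize}
\item[\textnormal{(a)}] no closed trail with at most $n_0$ edges has a crowded edge, and
\item[\textnormal{(b)}] the union of any two trails, each with at most $n_0$ edges, has at most $C_0$ crowded edges.
\end{itemize}
\end{lemma}

\begin{proof}
List the edges of one or two trails in a tuple $\V x$, and put $\V y=\pi(\V x)$. We sort the possible pairs $(\V x,\V y)$ into $G$-orbits. Up to the stabilizer of the earlier entries, each entry is determined by a nearest earlier entry and the level of their lowest common node. So the number of orbits is $\exp(O(n_0\log n))=N^{o(1)}$.

Let $\mathcal O$ be the orbit of $(\V x,\V y)$ and $\mathcal O'$ the orbit of $\V y$. By $G$-invariance, the expected number of pairs in $\mathcal O$ realized by $\pi$ is
\begin{equation}\label{eq:orbit}
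\frac{|\mathcal O|}{|\mathcal O'|}\,\P\big(\pi(g\V x)\in\mathcal O'\big),
\end{equation}
where $g$ is uniform in $G$ and independent of $\pi$. The ratio counts the tuples $\V x$ that complete a fixed $\V y$ to an element of $\mathcal O$. Along a trail, $x_{i+1}$ is $y_i$ or $\tau y_i$, and the orbit determines which. So only the first edge of each trail is free.

Suppose $\V x$ contains $k$ pairs $t_s\ne t_s'$, no cell meets two of these pairs, and the two entries of $\V y$ belonging to each pair share a block. We claim that
\begin{equation}\label{eq:pairs}
\P\big(\pi(g\V x)\in\mathcal O'\big)\le(4k2^{-q})^k+N^{-10}.
\end{equation}
Given its action on the set of cells, $g$ acts independently and uniformly inside the cells, and so makes the first $q$ digits of each index uniform. Distinct indices in one cell have different classes. Hence, given the images of the earlier pairs, the probability that $gt_s'$ has the same class as $gt_s$ or as one of those images is at most $(2s-1)2^{-q}$. If its class is new, then on the event in Proposition~\ref{prop:forget}(iii) the pair lands in one block with conditional probability at most $2\cdot4^{-q}$. This proves \eqref{eq:pairs}.

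For a closed trail the ratio in \eqref{eq:orbit} is $1$. So \eqref{eq:pairs} with $k=1$ proves (a).

Next suppose that a trail has three edges whose labels lie in one cell, and start the trail at the first of them. Then two entries of $\V y$ lie in that cell, and the ratio is at most $2^q$. By Proposition~\ref{prop:forget}, any two distinct columns are sent to one cell with probability at most $3\cdot4^{-q}$. So with probability at least $1-N^{-c}$, no trail with at most $n_0$ edges has three labels in one cell.

To prove (b), we may therefore assume that each cell contains at most four labels of the union. Let $k=\lceil4/\varepsilon\rceil$ and $C_0=21k$. More than $C_0$ crowded edges contain $7k$ disjoint pairs, each with both heads in one block. Each pair shares a cell with at most six others, so we can keep $k$ pairs as in \eqref{eq:pairs}. The ratio is at most $N^2$, and \eqref{eq:orbit} is $O(N^{-2})$. Sum over the orbits.
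\end{proof}

Call $\Gamma$ \emph{good} if \eqref{eq:balance}, (a) and (b) hold. This event depends only on $\Gamma$ and has probability at least $1-N^{-c}$. Cut longer trails into pieces with at most $n_0$ edges and apply (b) to each pair of pieces. For good $\Gamma$ and every fixed $C$, this shows that
\begin{equation}\label{eq:crowded}
\text{the union of two trails with at most $Cn$ edges has $O(n^{0.2})$ crowded edges.}
\end{equation}

\begin{lemma}\label{lem:mix}
There is a deterministic $T=O(n)$ such that $\Gamma$ satisfies \textnormal{(H1)} with probability at least $1-N^{-c}$. For this $T$, we have $\E[\kappa;\ \Gamma\text{ good}]=O(\log n)$.
\end{lemma}

\begin{proof}
Realize $\pi$ as $g\pi_0$, where $\pi_0\sim\pi$ and $g$ acts by independent uniform automorphisms inside the blocks. Property \eqref{eq:balance} holds for $\pi$ exactly when it holds for $\pi_0$, and we condition on such a $\pi_0$.

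A walk has the form $x_i=\tau^{e_i}g\pi_0x_{i-1}$ with bits $e_i$. Say that step $i$ \emph{uses} the block containing $x_i$. This block is known once either $x_{i-1}$ or $x_i$ is known, and the step depends on $g$ only inside this block. Fix the bits and reveal steps one at a time, forward or backward. Then \eqref{eq:balance} has two consequences.
\begin{itemize}
\item[(F1)] If a step uses a block that was not used before, then the next step in the same direction uses any given block with probability at most $(1+\delta)4^{-q}$.
\item[(F2)] Suppose $x_{i-1}$ and a required value of $x_{i+1}$ are known, and steps $i,i+1$ would use two distinct unused blocks. Then the required value is attained with probability at most $(1+\delta)4^{-q}\cdot4^q/N=(1+\delta)/N$.
\end{itemize}
In a configuration of walks, call position $i$ \emph{regular} if each of the steps $i$ and $i+1$ is the only step to use its block.

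\medskip\noindent\emph{Mixing.}
Let $k=27n$, and let $S(x,y)$ be $2^{-k}$ times the number of trails with $k$ steps from $x$ to $y$. Fix $x$ and run two independent random walks $(x_i)$ and $(x_i')$ from it. Let $\mathcal A$ be the event that $\Gamma$ is good, both walks are trails, and $x_k=x_k'$. We claim that
\begin{equation}\label{eq:meet}
\E\Big[\sum_yS(x,y)^2;\ \Gamma\text{ good}\Big]=\P(\mathcal A)\le\frac{1+N^{-c}}N .
\end{equation}

On $\mathcal A$, the edges common to the two trails form runs along which the second follows the first. Each run after the initial one is preceded by a crowded edge. By \eqref{eq:crowded} there are $O(n^{0.2})$ runs, and so $N^{o(1)}$ choices for their positions. Given $\Gamma$ and the first walk, each step within a run has probability $\frac12$. Thus the part of $\mathcal A$ with at least $3n$ common edges has probability at most $N^{-3+o(1)}$.

On the rest of $\mathcal A$, at most $4n$ steps of the second walk share their block with another step, since the first edge of such a step is common or crowded. Hence each third of the second walk contains a regular position.

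For a position $i$, reveal the first walk, then the second walk backward from $x_k$ to $x_{i+1}'$, and finally the second walk forward from $x$ to $x_{i-1}'$. Fix a position $i_0$ in the middle third. By (F2), the walks meet with $i_0$ regular with probability at most $(1+\delta)/N$.

If $i_0$ is not regular, take a regular position $i$ in the last third and reveal in the order just described. Some step in the first third of the forward piece uses a new block. Some step of the forward piece at or after $i_0$ uses a block already used. So a step using a new block is immediately followed by a step using an old one. By (F1) this has probability $O(k^24^{-q})$. Applying (F2) and summing over $i$ bounds this case by $O(k^34^{-q}/N)$. This proves \eqref{eq:meet}.

By (F1), a random walk with $k$ steps fails to be a trail with probability $O(k^24^{-q})$. Let $J$ be the matrix with all entries $1/N$. Averaging over $\pi_0$ gives
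\[
\E\big[\|S-J\|_F^2;\ \Gamma\text{ good}\big]=\E\Big[\sum_{x,y}S(x,y)^2-\frac2N\sum_{x,y}S(x,y)+1;\ \Gamma\text{ good}\Big]\le N^{-c}.
\]
So there is an absolute constant $0<c_2\le\frac12$ such that $\|S-J\|_2\le N^{-c_2}$ with probability at least $1-N^{-c}$.

The matrix $S$ is doubly substochastic. On this event, every $f\ge0$ with $\|f\|_1\le1$ satisfies $\|Sf\|_2\le N^{-1/2}+N^{-c_2}\|f\|_2$, and the same holds for the transpose of $S$. Let $r=\lceil1/c_2\rceil$. Then every row and column of $S^r$ has Euclidean norm at most $(1+O(N^{-c_2}))N^{-1/2}$. Hence every entry of $S^{2r}$ is at most $(1+O(N^{-c_2}))/N$. A trail with $2rk$ steps is a concatenation of trails with $k$ steps, so (H1) holds with $T=2rk$.

\medskip\noindent\emph{Short cycles.}
By $G$-invariance, the expected number of fixed points of $\pi$ is $1$. Let $2\le j\le7T$. If $\Gamma$ is good, then (a) and \eqref{eq:crowded} show that at least half of the positions on any $j$-cycle of $\pi$ are regular. Start from any of the $N$ edges, reveal $j-2$ steps, and apply (F2) to the last two. This shows that the expected number of $j$-cycles with a distinguished regular position is at most $1+\delta$. So the expected number of $j$-cycles on the good event is at most $4/j$. Sum over $j$.
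\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $T$ from Lemma~\ref{lem:mix}. Two edges with the same head are crowded, so \eqref{eq:crowded} shows that a good $\Gamma$ satisfies (H2) for large $n$. By Lemma~\ref{lem:mix} and Markov's inequality, with probability at least $1-N^{-c}$ the digraph $\Gamma$ is good and satisfies (H1)--(H3) with absolute constants.

Condition on such a $\Gamma$ and apply Theorem~\ref{thm:circuit} to $\sigma=\pi$. Since $\Pi(B)=N-W$, averaging over $\Gamma$ gives
\[
\TV\big(\Pi(B),N-\Upsilon_N\big)\le N^{-c}+O\Big(\frac{\E[\kappa;\ \Gamma\text{ good}]+\log\log N}{\sqrt{\log N}}\Big)=O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).
\]
This is (I). The convergence in Theorem~\ref{thm:circuit}(II) holds along every sequence of digraphs satisfying the hypotheses, so it is uniform over them. Averaging over $\Gamma$ gives (II). \qed

\subsection{Conclusions}

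The ensemble $\B(N,\Sigma_D)$ uses $\frac12N\log_2N$ random angles, compared with $\binom N2$ for a Haar orthogonal matrix. Asymptotically, no test based on the pivot count distinguishes the two. In particular, the saving in pivot movements offered by scalar butterflies disappears for this ensemble.

Theorem~\ref{thm:main} concerns the transformation itself, or equivalently its one-sided action on upper triangular inputs. We have not treated the two-sided transformations of general inputs that are also tested in \cite{PM}, since Lemma~\ref{lem:tournament} does not apply to them. Nor have we treated simple diagonal butterflies, for which $A_1=A_2$ and the independence in Proposition~\ref{prop:forget}(ii) is lost.

\appendix
\section{Notation and preliminaries}
\label{app}

Logarithms are natural unless a base is shown. We write $X\sim Y$ for equality in distribution, $\TV$ for the total variation distance between laws, and $\E[X;E]$ for $\E[X\one_E]$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$. The numbers $s(N,k)$ are the Stirling numbers of the first kind. The law $\PD(1)$ is the limit law of the cycle lengths of a uniform element of $S_N$, ranked and divided by $N$. We use the following known facts.

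\begin{itemize}
\item[(A1)] Let $\mu>0$ and let $W$ take nonnegative integer values. Then $\TV(W,\operatorname{Poisson}(\mu))$ is at most the supremum of $|\E[\mu f(W+1)-Wf(W)]|$ over functions $f$ with $\|f\|_\infty\le\mu^{-1/2}$ \cite[Chapter 1]{BHJ}.

\item[(A2)] The variable $\Upsilon_N$ is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1N$. Hence $\TV(\Upsilon_N,\operatorname{Poisson}(H_N))\le H_N^{-1}\sum_{k\le N}k^{-2}$ \cite[Chapter 1]{BHJ}, and $(\Upsilon_N-\log N)/\sqrt{\log N}$ is asymptotically standard Gaussian.

\item[(A3)] Suppose an absolutely continuous distribution function satisfies $F'\ge c\min(F,1-F)$ almost everywhere. Then every product of copies of this law satisfies the Poincar\'e inequality $\Var f\le C\,\E|\nabla f|^2$ for Lipschitz $f$, where $C$ depends only on $c$ \cite{BH}. For bounded Lipschitz $f$ and $r\ge4$, applying this to $|f-\E f|^{r/2}$ and using H\"older's inequality gives
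\[
\|f-\E f\|_{L^r}^2\le\|f-\E f\|_{L^{r/2}}^2+Cr^2\|\nabla f\|_{L^r}^2 .
\]
Iterating gives $\|f-\E f\|_{L^r}=O(r)\|\nabla f\|_{L^r}$ when $r\ge2$ is a power of two.

\item[(A4)] Consider random permutations of $N$ points, with $N\to\infty$. Suppose that for every fixed $M$, the permutation induced on $M$ independent uniform points converges in distribution to a uniform element of $S_M$. Then the cycle lengths, ranked and divided by $N$, converge in distribution to $\PD(1)$ \cite[Section 4]{ACH}; see also \cite{Ki}.
\end{itemize}

\end{document}
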